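\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\remark}{\medskip\noindent{\bf Remark.} \ }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Finding the source of an independent cascade\\ in a random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an independent cascade with reproduction number $R>1$ on an Erd\H{o}s--R\'enyi graph with $n$ vertices and mean degree $c$, and ask whether its source can be recovered from the set of vertices active in round $t$. The answer was known for trees, and hence for sparse graphs during $o(\log n)$ rounds. For $c=n^{a}$ we prove that there is a sharp horizon at $t=(1-ax_*)\log_R n$, where $x_*$ is the critical point of an explicit recursion on a Poisson Galton--Watson tree. Before the horizon, a linear-time procedure returns the source with probability bounded away from zero. After it, every estimated set of $o(n)$ vertices misses the source with high probability. For bounded degrees, the same procedure comes arbitrarily close to the success probability known for trees, up to round $\log_R n-O(\log\log n)$.
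\end{abstract}

\section{Introduction}

The independent cascade (Kempe, Kleinberg and Tardos \cite{KKT}) is a standard model for the spread of a rumor or an infection in a network. Often one only sees who is spreading at the present moment, and would like to infer where the spread began. Berenbrink, Hahn-Klimroth, Kaaser, Krieg and Rau \cite{BHKKR} determined when this is possible on regular trees and on Poisson Galton--Watson trees. They pointed out that their results carry over to sparse random graphs for $o(\log n)$ rounds, and they asked for information-theoretic bounds on networks with cycles, in particular on random ones. In this paper we answer this question for Erd\H{o}s--R\'enyi graphs of polynomial degree. For smaller degrees, we show that the source can be found during almost the whole growth phase.

Let $G\sim G(n,p)$ with $p=c/n$, and let the source $s$ be a uniformly random vertex. Fix $R>1$, assume $c\ge R$, and set $q=R/c$. In round $0$ the active set is $X_0=\{s\}$. Each vertex of $X_\tau$ activates each of its neighbors that has never been active, independently with probability $q$, and the newly activated vertices form $X_{\tau+1}$. The statistician observes $G$ and $X=X_t$. The vertices that were active earlier are not observed. If the cascade survives, then $|X_t|$ is of order $R^t$ until round $\log_R n$.

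The answer is governed by a recursion. For $x>1$ and a vertex $u$ of a rooted tree, define
\begin{equation}\label{eq:rec}
V^x_0(u)=x,\qquad V^x_{j+1}(u)=\min\Big\{x,\ \sum_{w\text{ child of }u}\big(V^x_j(w)-1\big)_+\Big\}.
\end{equation}
These \emph{values} are nonincreasing in $j$ and nondecreasing in $x$. Let $V^x$ be their limit, as $j\to\infty$, at the root of a Galton--Watson tree with Poisson$(R)$ offspring. Set
\[
x_*=x_*(R)=\inf\big\{x>1:\ \PROB\{V^x>0\}>0\big\}.
\]
To interpret \eqref{eq:rec}, suppose that a fraction $c^{-x}$ of the vertices is active, and read a value $v$ as a likelihood ratio $c^v$ in favor of a vertex having been active. Evidence from different children multiplies. Passing from a child to its parent costs a factor $c$, as the parent could be any neighbor. The cap appears because a vertex may also have been activated by the rest of the cascade, which has probability about $c^{-x}$.

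We show that the source can be found when the active fraction is below $c^{-x_*}$ by a suitable margin (Theorem \ref{thm:upper} and Corollary \ref{cor:upper}). For polynomial degrees, we show that it cannot be found beyond this point (Theorem \ref{thm:lower}). The table collects the results. Here $\epsilon>0$ is arbitrary, $0<a<1$, and $K$ is a constant.

\begin{center}
\small
\begin{tabular}{c c c}
\hline
mean degree & constant success probability & $o(n)$ candidates do not suffice\\
\hline
$c=n^{a+o(1)}$ & $t\le(1-ax_*-\epsilon)\log_R n$ & $t\ge((1-ax_*)_++\epsilon)\log_R n$\\
$c=n^{o(1)}$ & $t\le(1-\epsilon)\log_R n$ & not settled here\\
$c=O(1)$ & $t\le\log_R n-K\log\log n$ & not settled here\\
\hline
\end{tabular}
\end{center}

In the first row the graph has bounded diameter, yet the cascade is traced back through order $\log n$ unobserved rounds. At the horizon, it has reached only a polynomially small fraction of the graph. Our estimator runs in linear time and does not use $t$, while the lower bound holds for all estimators. Thus, there is no computational gap in the location of the horizon.

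After a discussion of earlier work, Section \ref{sec:aux} describes the cascade through a branching process. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:upper} the estimator and its analysis. The properties of \eqref{eq:rec} are proved in the Appendix.

\subsection{Related work}

The mathematical study of source detection was started by Shah and Zaman \cite{SZ} for the susceptible--infected model on trees. Confidence sets of bounded size were obtained by Khim and Loh \cite{KL} for regular trees and by Bubeck, Devroye and Lugosi \cite{BDL} for growing random trees. Dawkins, Li and Xu \cite{DLX} construct confidence sets with valid coverage on any graph, without a bound on their size.

The closest work is \cite{BHKKR}, whose observation model we use. On a tree, its estimator is the last common ancestor of the active vertices, and it succeeds with probability bounded away from zero exactly when $R>1$. Zhu and Ying \cite{ZY} study cascades on Erd\H{o}s--R\'enyi graphs when all vertices ever activated are observed. Their possibility and impossibility results are a constant factor apart in $t$. Shah et al.\ \cite{GNN} argue, for related epidemic models, that inference fails once a constant fraction of the graph is infected. In our setting it fails much earlier. Estimators based on graph neural networks and on geometric embeddings are proposed in \cite{GNN,HK}. Trees hidden in Erd\H{o}s--R\'enyi noise are also studied by Massouli\'e, Stephan and Towsley \cite{MST} and by Devroye, Lugosi and Maitra \cite{DLM}, for different trees and observations.

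Without the cap, \eqref{eq:rec} is a form of the recursion of Derrida and Retaux \cite{DR}. For $x=k/(k-1)$ it detects infinite $k$-ary subtrees, which were studied by Pakes and Dekking \cite{PD}. Our estimator is a relative of bootstrap percolation, and we analyze it by exposing edges as they are needed, as in Janson, \L uczak, Turova and Vallier \cite{JLTV}. The approximate domination of measures used in the lower bound is familiar from differential privacy \cite{DwR}.

\subsection{Notation}

Limits are taken as $n\to\infty$, and $n$ is assumed large. The letter $C$ denotes constants that depend only on fixed parameters and may change between occurrences. If $x$ is rational, all values in \eqref{eq:rec} lie in a finite set $\cV$, namely the multiples of the reciprocal of its denominator in $[0,x]$. We put
\[
\theta(x)=\PROB\{V^x=x\},\qquad \theta_\infty=\PROB\{\mathrm{Poisson}(R\rho)\ge2\},
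\]
where $\rho$ is the survival probability of the Poisson$(R)$ tree. Thus $\theta_\infty$ is the probability that at least two children of the root have infinitely many descendants. It is the limiting success probability of the estimator of \cite{BHKKR} on the tree. Finally, let
\[
\lambda=-n\log(1-R/n)=R+O(1/n),\qquad p'=\frac{p(1-q)}{1-pq},\qquad \eta=e^{-\log^3n}.
\]

\section{An auxiliary branching process}\label{sec:aux}

We need three facts about the recursion. The second says that below $x_*$ the values vanish very quickly. The third says that above $x_*$ their survival tolerates small perturbations.

\begin{lemma}\label{lem:rec}
\begin{enumerate}
\item[(i)] We have $R/(R-1)\le x_*<\infty$. Moreover, $\theta(x)>0$ for rational $x>x_*$, and $\theta(x)\to\theta_\infty$ as $x\to\infty$.
\item[(ii)] Let $1<x<x_*$ be rational. There is $j_1=O(\log\log n)$ such that, at the root of a Poisson$(\lambda)$ tree, $\PROB\{V^x_j>0\}\le\eta$ for all $j\ge j_1$.
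\item[(iii)] Let $x_*<x_0<x$ be rational, and let $V^+=V^{x_0}+(x-x_0)\IND{V^{x_0}>0}$. Let $V_i^+$ be independent copies of $V^+$, and let $Z\sim\mathrm{Poisson}(R)$ be independent of them. There is $\gamma>0$ such that, for all $v\in(0,x]$,
\[
\PROB\Big\{\sum_{i=1}^Z(V_i^+-1)_+\ge v\Big\}\ge\PROB\{V^+\ge v\}+\gamma .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:rec}. Next, we generate the cascade first and the graph afterwards.

A \emph{seed} $(y,\tau)$ is a Poisson$(\lambda)$ Galton--Watson tree of \emph{particles} whose root is born at time $\tau$ at position $y\in[n]$. Every other particle is born one step after its parent, at an independent uniform position. Each particle also carries an independent uniform \emph{stamp} in $[0,1]$. Particles born after time $t$ are discarded.

Given a forest of independent seeds, examine the particles in order of birth time, breaking ties by stamp. A particle is \emph{live} if it is a root or has a live parent, and its position is not yet occupied. A live particle occupies its position forever. Let $T(u)$ be the birth time and stamp of the live particle at $u$, with $T(u)=\infty$ if there is none. Let $X$ be the set of positions of the live particles born at time $t$.

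\begin{lemma}\label{lem:rep}
There is a symmetric function $\pi$ with values in $[p',p]$ such that, given $s$, the pair $(G,X)$ can be generated as follows. Grow the seed $(s,0)$. Join the position of each live particle to that of its parent. Make every other pair $\{u,w\}$ an edge independently with probability $\pi(T(u),T(w))$.
\end{lemma}

\begin{proof}
Run the cascade without revealing $G$. Each pair is tried at most once. An active vertex $u$ activates a susceptible vertex $w$ with probability $pq=1-e^{-\lambda/n}$. This is the probability that a Poisson process of rate $\lambda/n$ on $[0,1]$ has a point. Identify these points with the stamps of the children of $u$ at $w$. If there is a point, then $\{u,w\}$ is an edge. Otherwise it is an edge with probability $p'$.

In each round, reveal the points in increasing order, and stop looking at the processes aimed at $w$ once $w$ is occupied. This reveals exactly the live particles and their genealogy, and leaves the remaining pairs independent. A pair that was never tried is an edge with probability $p$. A pair whose process was found empty on $[0,\sigma]$ is an edge with probability $1-(1-p')e^{-\lambda(1-\sigma)/n}\in[p',p]$. Both the case that occurs and the number $\sigma$ are determined by $T(u)$ and $T(w)$.
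\end{proof}

We use the same rule to generate a graph from any forest $f$, and write $P(G\mid f)$ for its law. Edges between live particles and their parents are called \emph{tree edges}.

\section{A lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $c=n^{a+o(1)}$ with $0<a<1$, and let $t\ge\beta\log_R n$ with $\beta>(1-ax_*)_+$. For every estimator $H=H(G,X)\subset[n]$ with $|H|\le K_n$,
\[
\PROB\{s\in H\}\le CK_n/n+o(1).
\]
\end{theorem}

The proof bounds the likelihood ratio created by adding one seed, and shows that its exponent obeys \eqref{eq:rec}. Lemma \ref{lem:graft} provides the cap, and Lemma \ref{lem:hide} the loss of one unit per edge.

We may decrease $\beta$ so that $\beta<1$. Choose a rational $x\in(1,x_*)$ and $a'\in(0,a)$ with $\beta>1-a'x$. Set
\[
g=n^{a'},\quad t_1=\lfloor\beta\log_R n\rfloor\le t,\quad D=\big\lfloor\tfrac14\min(a,\beta)\log_R n\big\rfloor,\quad r=\lceil1/a\rceil+2 .
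\]
Note that $c^{r-1}\ge n$ and $D+r\le t_1-j_1$.

\subsection{Cascades with several seeds}

A \emph{scenario} $\omega$ consists of a set of \emph{blocked} vertices and a family of seeds at distinct unblocked positions. A particle at a blocked position is never live. Pairs that meet a blocked vertex are edges with probability $p$, independently of everything else.

There are two kinds of seeds. A \emph{base} seed has birth time $D$. An \emph{extra} seed $(y,\tau,v)$, where $\tau\le t_1$ and $v\in\cV$, comes with the \emph{restriction} that $V^x_{t_1-\tau}\le v$ at its root. This value is computed from all particles of the seed, live or not. The choice $v=x$ imposes no restriction.

Let $\mu_\omega(G,A)$ be the probability that the graph is $G$, that $X=A$, and that all restrictions hold. A vertex $y$ is \emph{fresh} if it is neither blocked nor the position of a seed. For such a vertex, $\omega^y$ is obtained by blocking $y$, and $\omega+(y,\tau,v)$ by adding a seed. We call $\omega$ \emph{admissible at time} $\tau\in[D,t_1]$ if it has
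\begin{itemize}
\item between $R^D/(2\log n)$ and $R^D\log n$ base seeds;
\item at most $(\tau-D)\log^3n$ extra seeds, all with birth times in $[D,\tau]$;
\item at most $R^D\log n+\tau$ blocked vertices.
\end{itemize}

For measures on pairs $(G,A)$, write $\mu\preceq_\epsilon\nu$ if $(\mu-\nu)_+$ has total mass at most $\epsilon$. This relation is preserved by averaging and by applying a map to $(G,A)$. Moreover,
\begin{equation}\label{eq:chain}
\mu\preceq_\epsilon b\mu'\ \text{ and }\ \mu'\preceq_{\epsilon'}b'\mu''\quad\text{imply}\quad\mu\preceq_{\epsilon+b\epsilon'}bb'\mu''.
\end{equation}

In every scenario, all degrees are at most $2c$ with probability at least $1-e^{-n^{\Omega(1)}}$. Indeed, a degree is dominated by $1+\mathrm{Poisson}(\lambda)+\mathrm{Bin}(n,p)$. On this event we have the following \emph{local cost bound}. Changing, within $[p',p]$, the edge probabilities of the pairs at one vertex multiplies $P(G\mid f)$ by a factor in $[1/C,C]$. This holds because $p'/p\ge1-R/c$ and $(1-p)/(1-p')=1-R/n$. Turning an edge of $G$ into a tree edge contributes a factor between $1/p$ and $2/p$.

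\begin{lemma}\label{lem:block}
For every scenario $\omega$ and fresh $y$, we have $\mu_{\omega^y}\preceq_\eta C\mu_\omega$.
\end{lemma}

\begin{proof}
The forest $f$ has the same law in both scenarios. Under $\omega^y$, obtain $\tilde f$ by deleting all children at $y$ of live particles, together with their descendants. The live particles do not change. Restrictions satisfied by $f$ are satisfied by $\tilde f$, since deleting particles cannot increase a value.

Given $\tilde f$, the number of deleted children is Poisson with mean at most $\lambda$, as there are at most $n$ live particles. So the law of $\tilde f$ is at most $e^\lambda$ times the law of $f$ restricted to the event $\{f=\tilde f\}$. On this event, $\omega$ and $\omega^y$ have the same live particles. Their graph laws differ only on the pairs at $y$, and the local cost bound applies.
\end{proof}

\begin{lemma}\label{lem:typ}
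Let $\omega$ be admissible at time $\tau\in[D+r,t_1]$, and let $y$ be fresh. Let $\cB$ be the set of live particles of the base seeds born at time $\tau-r$. Under both $\omega$ and $\omega+(y,\tau,x)$, with the restrictions ignored, the following hold with probability at least $1-\eta$.
\begin{enumerate}
\item[(i)] All degrees are at most $2c$.
\item[(ii)] $|\cB|\ge R^\tau/\log^2n$, and $\cB$ has at most $C|\cB|$ descendants born at time $\tau$.
\item[(iii)] Any two occupied vertices are joined by at least $c^r/(Cn)$ paths of length $r$ whose interior vertices are unblocked and never occupied.
\end{enumerate}
\end{lemma}

\begin{proof}
Each estimate below fails with probability $e^{-n^{\Omega(1)}}$. Part (i) was noted above.

There are $n^{\Omega(1)}$ base seeds. Chernoff's bound, applied generation by generation, shows that at most $n^{\beta+o(1)}$ particles are born by time $t_1$. Suppose that $m$ live base particles are born at some time before $t_1$. Each vertex receives one of their children independently with probability $1-e^{-\lambda m/n}$. Such a vertex then holds a live base particle, unless it is blocked, already occupied, or hit by a particle of an extra seed. These exceptions concern at most $n^{\beta+o(1)}$ vertices. Hence the next generation has at least $Rm(1-n^{-\Omega(1)})$ live base particles. Iterating $O(\log n)$ times gives the first claim of (ii). The second follows from $r$ further applications of Chernoff's bound.

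Whether a particle is live does not depend on its children. So every occupied vertex is a seed position or is hit by one of $n$ independent Poisson families of children. These families miss each vertex independently with probability $e^{-\lambda}$. Thus, at least $n/C$ unblocked vertices are never occupied, whatever the value of $t$.

Given the forest, $G$ contains a copy of $G(n,p')$. Let $Y$ count the paths in this copy that join two given occupied vertices as in (iii), so that $\E Y\ge c^r/(Cn)$. Janson's inequality \cite[Theorem 2.14]{JLR} states that
\[
\PROB\{Y\le\E Y/2\}\le\exp\big(-(\E Y)^2/(8\Delta)\big),
\]
where $\Delta$ is the expected number of ordered pairs of paths, possibly equal, that share an edge. Two distinct paths sharing $e$ edges share at least $e$ interior vertices. Therefore $\Delta/(\E Y)^2\le C/c+Cn/c^r\le C/c$, and a union bound gives (iii).
\end{proof}

\subsection{The cost of one seed}

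A new seed could also have been produced by the rest of the cascade, through a path that leaves no other trace. This gives the cap in \eqref{eq:rec}.

\begin{lemma}\label{lem:graft}
There is a constant $C_0$ such that, for $\omega$ admissible at time $\tau\in[D+r,t_1]$,
\begin{align}
\mu_{\omega+(y,\tau,x)}&\preceq_\eta C_0\,\frac{n\log^2n}{R^\tau}\,\mu_\omega\qquad\text{for every fresh }y,\label{eq:cap}\\
\frac1n\sum_{y\text{ fresh}}\mu_{\omega+(y,\tau,x)}&\preceq_{n^2\eta}C_0\,\mu_\omega.\label{eq:avg}
\end{align}
\end{lemma}

\begin{proof}
Let $f$ be the forest of $\omega$ and $f_y$ the new seed. The set $\cB$ does not depend on $f_y$. A \emph{chain} is a line of descent of length $r$ that starts in $\cB$ and whose $r-1$ interior particles each have exactly one child. Let $N_y(f)\in\{0,1\}$ be the number of chains of $f$ that end in a live particle at $y$.

For $u\in\cB$ and $w\in[n]^{r-1}$, form $f^{u,w}$ by attaching to $u$ a new chain with interior positions $w$ and independent stamps, ending in the root of $f_y$. This is a forest for the scenario $\omega$. The children of $u$, with their subtrees, form a Poisson process. The Mecke formula \cite[Theorem 4.1]{LP} says that an expected sum over the points of such a process is obtained by adding one point and integrating against the intensity. Here it gives, for every $F\ge0$,
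\begin{equation}\label{eq:mecke}
\E[F(f)N_y(f)]=\frac{\lambda^re^{-\lambda(r-1)}}{n^r}\,\E\sum_{u,w}F(f^{u,w})\IND{\text{the new chain ends in a live particle}}.
\end{equation}
Fix $(G,A)$ and take
\[
F(f)=\frac{n}{|\cB|}\,P(G\mid f)\,\IND{X=A,\ \text{the restrictions hold},\ |\cB|\ge R^\tau/\log^2n}.
\]

Outcomes in which the root of $f_y$ is not live contribute at most $\mu_\omega$ to $\mu_{\omega+(y,\tau,x)}$. Suppose now that this root is live and that the conclusions of Lemma \ref{lem:typ} hold for $(f,f_y,G)$. Then at least $|\cB|c^r/(Cn)$ choices of $(u,w)$ follow a path of $G$ as in part (iii). For each of them the new chain is live, and no other particle changes status. In particular, $X$, $\cB$ and the restrictions are unchanged. By the local cost bound,
\[
P(G\mid f^{u,w})\ge p^{-r}P(G\mid f,f_y)/C .
\]
Since $n^{-r}p^{-r}c^r=1$, the identity \eqref{eq:mecke} yields
\[
\mu_{\omega+(y,\tau,x)}\preceq_\eta\mu_\omega+C\,\E[F(f)N_y(f)],
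\]
where the last term is regarded as a measure in $(G,A)$. Now \eqref{eq:cap} follows from $N_y\le1$. For \eqref{eq:avg}, note that $\sum_yN_y$ is always at most $n$. By Lemma \ref{lem:typ}(ii), it is at most $C|\cB|$ with probability at least $1-\eta$.
\end{proof}

Let $\mu^{yz}$ denote the image of $\mu$ under adding the edge $\{y,z\}$ to the graph. When $y$ is blocked, $\mu^{yz}=(G_{yz}/p)\mu$, where $G_{yz}$ is the indicator of that edge. The next lemma shows that such an edge is hard to single out among the other edges at $y$.

\begin{lemma}\label{lem:hide}
Let $\mu$ and $(\mu_z)_{z\in S}$ be measures of scenarios in which $y\notin S$ is blocked. Suppose that $\mu_z\preceq_\epsilon b\mu$ for all $z\in S$. Then
\begin{equation}\label{eq:tv}
\Big\|\frac1n\sum_{z\in S}(\mu_z^{yz}-\mu_z)\Big\|_1\le\frac b{\sqrt c}+2\epsilon .
\end{equation}
If in addition $\frac1n\sum_z\mu_z\preceq_\epsilon b_0\mu$, then
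\begin{equation}\label{eq:hide}
\frac1n\sum_{z\in S}\mu_z^{yz}\preceq_{2\epsilon+nb\eta}\Big(2b_0+\frac{b\log^3n}{c}\Big)\mu .
\end{equation}
\end{lemma}

\begin{proof}
Under all these measures, the edges at $y$ are independent Bernoulli$(p)$ variables, independent of the remaining data. So we can write $\mu_z=h_z\mu+\zeta_z$, where $h_z\in[0,b]$ does not depend on the edges at $y$, and $\zeta_z\ge0$ has mass at most $\epsilon$. Then
\[
\frac1n\sum_z\mu_z^{yz}=W\mu+\frac1n\sum_z\zeta_z^{yz},\qquad W=\frac1c\sum_zG_{yz}h_z .
\]
Given the remaining data, $W$ is a sum of independent terms in $[0,b/c]$. Its mean is $\bar h=\frac1n\sum_zh_z$ and its variance is at most $b^2/c$. This proves \eqref{eq:tv}.

Under the additional assumption, multiply every $h_z$ by $\min(1,b_0/\bar h)$. Then $\bar h\le b_0$, and $\frac1n\sum_z\zeta_z$ has mass at most $2\epsilon$. Since $\E e^{cW/b}\le e^{2cb_0/b}$, the variable $W$ exceeds $2b_0+b\log^3n/c$ with probability at most $\eta$. As $W\le nb$ always, \eqref{eq:hide} follows.
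\end{proof}

We can now run the recursion on the likelihood ratios.

\begin{lemma}\label{lem:main}
There are constants $C_1,C_2$ with the following property. Let $\omega$ be admissible at time $\tau\in[D,t_1]$, let $y$ be fresh, and let $v\in\cV$. Then
\[
\mu_{\omega+(y,\tau,v)}\preceq_{\epsilon_\tau}C_1g^v\mu_\omega,\qquad\epsilon_\tau=n^{C_2(t_1-\tau+1)}\eta .
\]
If $\tau\le t_1-j_1$, the factor $g^v$ may be omitted.
\end{lemma}

\begin{proof}
We use downward induction on $\tau$, and first dispose of the easy cases.

If $\tau\le t_1-j_1$, then by Lemma \ref{lem:rec}(ii) we may replace $v$ by $0$ at the price of an error $\eta$. If $\tau>t_1-j_1$ and $v=x$, the claim follows from \eqref{eq:cap}, because $n\log^2n/R^\tau=n^{1-\beta+o(1)}\le g^x$. If $\tau=t_1$ and $v<x$, the restriction cannot hold. It remains to treat $\tau<t_1$ and $v<x$.

Outcomes in which the new root is not live contribute at most $\mu_\omega$. Suppose that it is live. Let its live children have positions $z_1,\dots,z_k$ and values $v_1,\dots,v_k$, computed with index $t_1-\tau-1$. The positions are distinct and fresh for $\omega^y$, since all seed positions are occupied by time $\tau$. As $v<x$, the restriction implies
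\begin{equation}\label{eq:values}
\sum_{i=1}^k(v_i-1)_+\le v .
\end{equation}
Block $y$, turn these children into seeds, and delete the rest of the new tree. This leaves the live particles away from $y$ unchanged. By the local cost bound, the old probability of $G$ is at most $C\prod_i(G_{yz_i}/p)$ times the new one.

We bound the resulting expectation by summing over all sets of children of the root. There are on average $\lambda^k/k!$ sets of size $k$, and their subtrees are independent. Hence
\begin{equation}\label{eq:unfold}
\mu_{\omega+(y,\tau,v)}\preceq_\eta\mu_\omega+C\sum_{k\ge0}\frac{\lambda^k}{k!}\sum_{v_1,\dots,v_k}\nu_{v_1,\dots,v_k},
\end{equation}
where the inner sum is over the sequences in $\cV$ that satisfy \eqref{eq:values}, and
\[
\nu_{v_1,\dots,v_k}=\frac1{n^k}\sum_{z_1,\dots,z_k}\big(\mu_{\omega^y+(z_1,\tau+1,v_1)+\dots+(z_k,\tau+1,v_k)}\big)^{yz_1,\dots,yz_k}.
\]
The last sum is over distinct fresh positions. Each of these measures has mass at most one, so the terms of \eqref{eq:unfold} with $k>\log^3n$ have total mass at most $\eta$.

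Let $1\le k\le\log^3n$, and assume first that $\tau+1\ge D+r$. Fix $z_1,\dots,z_{k-1}$. Adding these seeds to $\omega^y$ gives a scenario that is admissible at time $\tau+1$. Apply \eqref{eq:hide} to the sum over $z_k$, with $b=C_1g^{v_k}$ from the induction hypothesis and $b_0=C_0$ from \eqref{eq:avg}. Since $g\log^3n=o(c)$, the resulting factor is at most $(2C_0+1)g^{(v_k-1)_+}$. Adding the other $k-1$ edges and summing over their endpoints, we get
\[
\nu_{v_1,\dots,v_k}\preceq_{\epsilon'}(2C_0+1)\,g^{(v_k-1)_+}\,\nu_{v_1,\dots,v_{k-1}},\qquad\epsilon'=2\epsilon_{\tau+1}+n^C\eta .
\]
Iterate this bound using \eqref{eq:chain}. The measure indexed by the empty sequence is $\mu_{\omega^y}$, to which Lemma \ref{lem:block} applies. In view of \eqref{eq:values}, the right-hand side of \eqref{eq:unfold} is dominated by
\[
\big(1+Ce^{\lambda|\cV|(2C_0+1)}\big)\,g^v\mu_\omega ,
\]
with error at most $Cg^x(\epsilon'+\eta)$. If $C_2$ is large, all errors add up to at most $\epsilon_\tau$. The constant in this display does not depend on $C_1$, so it does not grow along the induction.

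There remain fewer than $r$ values of $\tau$, those with $\tau+1<D+r$, for which \eqref{eq:avg} is unavailable. Here $\tau+1\le t_1-j_1$, so we may take both $b$ and $b_0$ equal to the constant obtained at time $\tau+1$. The same argument applies, and the constant is enlarged only a bounded number of times.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Use Lemma \ref{lem:rep}, and call generations $0,\dots,D$ of the seed $(s,0)$ the \emph{top}. With high probability, the top has at most $R^D\log n$ particles, and their positions are distinct. Moreover, with high probability generation $D$ is either empty or has at least $R^D/\log n$ particles. To see this, couple the top with a Poisson$(R)$ tree. By the Kesten--Stigum theorem \cite{AN}, the generation sizes $Z_j$ of that tree satisfy $\lim_jZ_j/R^j>0$ almost surely on survival.

Condition on a shape of the top with these properties, and on its positions being distinct. Let $\omega$ be the scenario in which the positions of the generations before $D$ are blocked and the particles of generation $D$ are the base seeds. Its live particles from time $D$ on are those of the true cascade. If we add the edges of the top to its graph, the two graph laws differ only on at most $nR^D\log n$ pairs. On these, the edge probability is $p$ instead of a number in $[p',p]$. The Kullback--Leibler divergence is at most $CnR^Dpq^2\log n=O(R^D\log n/c)=o(1)$. We may therefore work with $\mu_\omega$, with the edges of the top added.

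We now remove the added edges one at a time, starting from generation $D$. Consider an edge from a parent at $y$ to a child at $z$ whose own child edges have been removed. Condition on all positions of the top except $z$; these include $s$. Let $\omega'$ be the scenario without the seed or the block at $z$. Then $z$ is uniform among the fresh vertices of $\omega'$, of which there are at least $n/2$. For each $z$ we have $\mu_\omega\preceq_{\epsilon_D}C\mu_{\omega'}$. This follows from Lemma \ref{lem:main} with $\tau=D$ if the child is in generation $D$, and from Lemma \ref{lem:block} otherwise.

By \eqref{eq:tv}, omitting this edge changes the joint law of $(s,G,X)$ by at most $C/\sqrt c+4\epsilon_D$ in total variation. Here $\epsilon_D\le e^{-\log^3n+C\log^2n}$. There are at most $R^D\log n=o(\sqrt c)$ edges, so the total change is $o(1)$.

Once no added edge is left, $s$ is just a blocked vertex. Condition on the other positions, and let $\omega'$ be the scenario without this block. By Lemma \ref{lem:block}, the probability that $s\in H$ is at most
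\[
\frac{2C}{n}\sum_{y}\mu_{\omega'}\{y\in H\}+\eta\le\frac{2CK_n}{n}+\eta .
\]
This proves the theorem. \qed

\section{Tracing the cascade backwards}\label{sec:upper}

The estimator runs \eqref{eq:rec} on the observed graph. It has one parameter, a rational number $x>1$. At step $0$, the vertices of $F_0=X$ \emph{fire} with value $U=x$. Let $F_j$ be the set of vertices that fire at step $j$. At step $j+1$, each vertex $y$ that has not yet fired computes
\[
\min\Big\{x,\ \sum_{z\in F_j,\ z\sim y}\big(U(z)-1\big)\Big\}.
\]
If this number exceeds $1$, then $y$ fires and takes it as its value $U(y)$. The vertices $z$ in the sum are then the \emph{inputs} of $y$. The procedure stops when no vertex fires.

Let $\hat s_x$ be the last vertex to fire with value $x$. Ties are broken arbitrarily, and $\hat s_x$ is arbitrary if $X$ is empty. Each vertex fires at most once, so the running time is linear in the size of $G$.

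\begin{theorem}\label{thm:upper}
Let $x_*<x_0<x$ be rational. There is a constant $K$ such that, if $R^tc^x\le n/\log^Kn$, then
\[
\PROB\{\hat s_x=s\}\ge\theta(x_0)-o(1).
\]
\end{theorem}

Together with Lemma \ref{lem:rec}(i), this gives the following corollary. Its first part matches Theorem \ref{thm:lower}.

\begin{cor}\label{cor:upper}
Let $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $c=n^{a+o(1)}$ and $t\le(1-ax_*-\epsilon)\log_R n$, then $\liminf\PROB\{\hat s_x=s\}>0$ for a suitable $x$.
\item[(ii)] If $c=n^{o(1)}$ and $t\le(1-\epsilon)\log_R n$, then $\liminf\PROB\{\hat s_x=s\}\ge\theta_\infty-\epsilon$ for a suitable $x$. If $c$ is bounded, this holds for $t\le\log_R n-K\log\log n$, where $K=K(R,\epsilon)$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Use Lemma \ref{lem:rep}, and identify live particles with their positions. We first show that, with high probability, no vertex other than $s$ fires with value $x$ at a step $j\ge t$. We then bound from below the probability that $s$ does so.

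\medskip\noindent\emph{Budgets.}
Let $\Lambda=(\log n)^{x+3}$. For $j\ge0$ and $v\in\cV\cap(1,x]$, define
\[
m_j(v)=\Lambda R^{t-j}(\Lambda c)^{x-v},\qquad\delta_j=\sum_vp\,m_j(v)c^{v-1}\le C\Lambda^xR^{t-j}c^x/n .
\]
Then $\delta_j=\delta_0R^{-j}$, and we choose $K$ so that $\delta_0\le\Lambda^{-x-1}$. Step $j$ is \emph{within budget} if, for every $v$, at most $m_j(v)$ vertices fire with value $v$ at that step. At some step $J=O(\log n)$, all budgets are less than one.

At step $j+1$ the procedure inspects the pairs between $F_j$ and the vertices that have not fired. None of these pairs has been inspected before. We can therefore construct independent variables
\[
\xi_y(j,v)\sim\mathrm{Bin}(\lfloor m_j(v)\rfloor,p),
\]
independent of the forest, with the following property. If step $j$ is within budget, each vertex $y$ that has not fired has at most $\xi_y(j,v)$ non-tree edges to vertices of value $v$ in $F_j$.

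Call $y$ \emph{$j$-marked} if $\xi_y(j,v)>0$ for some $v$. This has probability at most $\delta_j$. Give the particles that are not live independent marks with the same law, so that the marks of all particles are independent.

\medskip\noindent\emph{Firings at the wrong time.}
A live particle of generation $\tau$ is \emph{on time} if it fires at step $t-\tau$. Its firing is \emph{primary} unless its only input is its parent. Call a particle $y$ \emph{$j$-suspect} if it is the root of a subtree with $e\ge0$ edges and more than $e/x$ leaves, in which every leaf at depth $i$ is $(j-i-1)$-marked. When $e=0$, the particle $y$ itself counts as a leaf.

Suppose that the steps before $j$ are within budget, and that $y$ has a primary firing at step $j$ that is not on time. We claim that $y$ is $j$-suspect. This is clear if $y$ has an input through a non-tree edge. Otherwise, choose a child $z$ that is an input of $y$, and explore downwards from $z$. A vertex with a non-tree input becomes a leaf. For any other vertex we include all its inputs. These are its children, because its parent fires later than it does. No vertex reached is on time, so none is in $F_0$, and all leaves are marked as required. By induction from the leaves,
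\[
1<U(z)\le x\cdot\#\{\text{leaves}\}-\#\{\text{edges below }z\}.
\]
Adding the edge from $y$ to $z$ proves the claim.

A Poisson$(\lambda)$ tree has on average at most $(4\lambda)^e$ subtrees with $e$ edges that contain its root. A subtree as above has at least $\lfloor e/x\rfloor+1$ leaves. Thus
\begin{equation}\label{eq:suspect}
\PROB\{y\text{ is $j$-suspect}\}\le\sum_{e\ge0}(4\lambda)^eR^{e+1}\delta_j\,\delta_0^{\lfloor e/x\rfloor}\le C\delta_j .
\end{equation}
The expected number of particles is $O(R^t)$, so the expected number of $j$-suspects is at most $C\delta_0R^{t-j}$.

\medskip\noindent\emph{The budgets are respected.}
By Markov's inequality, with high probability the following holds for all $j\le J$: generation $t-j$ and the $j$-suspects together contain at most $R^{t-j}\log^2n$ particles. Also, with high probability no particle has more than $\log n$ children.

A firing that is not primary has a value one less than that of the parent. So each live particle that fires at step $j$ lies $i<x$ generations below a primary firing of step $j-i$. If the earlier steps are within budget, the number of live particles that fire at step $j$ is therefore at most
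\[
C(\log n)^{x+2}R^{t-j}\le m_j(v)/2\qquad\text{for every }v.
\]

All inputs of the other vertices come through non-tree edges. We count those whose variables $\xi_y(j-1,\cdot)$ allow them to fire with value $v$ at step $j$. A single input requires $v\le x-1$, and the expected count is then at most $c\,m_{j-1}(v+1)=R\,m_j(v)/\Lambda$. Inputs with values $v_1,\dots,v_k$, where $k\ge2$, require $\sum_i(v_i-1)\ge v$. The expected count for this case is at most
\begin{equation}\label{eq:multi}
nc^{-v}\sum_{k\ge2}\frac{\delta_{j-1}^k}{k!}\le nc^{-v}\delta_{j-1}^2\le\frac{CR^{t-j}c^{x-v}}{\Lambda}.
\end{equation}
By Markov's inequality, these counts add up to at most $m_j(v)/2$ for all $j\le J$ and all $v$, except with probability $O(J/\Lambda)=o(1)$. By induction on $j$, with high probability all steps are within budget, and the procedure stops by step $J$.

Now sum over $j\ge t$ the expected number of $j$-suspects and the bound \eqref{eq:multi} with $v=x$. Both sums are $o(1)$. A firing with a single input has value at most $x-1$. Hence, with high probability, any vertex that fires with value $x$ at a step $j\ge t$ is a live particle that is on time. The only such particle is $s$.

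\medskip\noindent\emph{The source fires.}
As long as there are at most $R^t\log n$ particles, each one lands on an occupied position with conditional probability at most $R^t\log n/n=o(1)$. So we can flag the particles independently with this probability, in such a way that, with high probability, all unflagged children of live particles are live.

Call a particle \emph{damaged} if it is flagged or is $j$-suspect for some $j$. This event depends only on its subtree, with the marks and flags. By \eqref{eq:suspect} it has probability $o(1)$, uniformly in the generation. Set $U'(y)=0$ if $y$ is damaged. Otherwise, set $U'(y)=x$ in generation $t$, and
\[
U'(y)=\min\Big\{x,\ \sum_{z\text{ child of }y}(U'(z)-1)_+\Big\}
\]
in earlier generations.

Work on the events of high probability found above. Let $y$ be a live particle with $U'(y)>1$ whose parent, if it has one, does not fire early. We claim that $y$ is on time and $U(y)\ge U'(y)$. Indeed, an early firing of $y$ would be primary, which would make $y$ a suspect. So $y$ does not fire early. Its children with $U'>1$ are live, and by induction from generation $t$ they are on time with values at least $U'$. The claim follows. In particular, if $U'(s)=x$, then $s$ fires at step $t$ with value $x$, and $\hat s_x=s$.

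It remains to show that, in every generation, $U'$ stochastically dominates the variable $V^+$ of Lemma \ref{lem:rec}(iii). This holds in generation $t$, since there $\PROB\{U'=x\}=1-o(1)$, while $\PROB\{V^+=0\}\ge e^{-R}$. The values $U'$ of the children of a particle are independent and identically distributed. Ignoring damage to the particle itself, and replacing $\lambda$ by $R$, changes the law of its value by $o(1)$ in total variation. For large $n$ this is less than $\gamma$, so Lemma \ref{lem:rec}(iii) carries the domination up one generation. We conclude that
\[
\PROB\{U'(s)=x\}\ge\PROB\{V^+=x\}=\theta(x_0).\qedhere
\]
\end{proof}

\remark
For $c=n^{o(1)}$, the path length $r$ in Lemma \ref{lem:graft} is unbounded, and our proof of the lower bound does not apply. In particular, we leave open whether the source can be found in a graph of bounded degree at or after round $\log_R n$. We also do not determine the optimal success probability before the horizon.

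\appendix

\section{Appendix}

\subsection{A remark on the critical point}

For $x=k/(k-1)$ with an integer $k\ge2$, a vertex fires exactly when at least $k$ of its neighbors fired at the previous step. Likewise, $V^x=x$ exactly when the Galton--Watson tree contains an infinite $k$-ary subtree at its root. Whenever this has positive probability,
\[
\frac R{R-1}\le x_*(R)\le\frac k{k-1}.
\]
For $k=2$ this is the case when $R\ge3.36$; see \cite{PD}. For example, if $R=4$, the horizon lies between $(1-2a)\log_Rn$ and $(1-4a/3)\log_Rn$.

\subsection{Proof of Lemma \ref{lem:rec}}\label{app:rec}

Passing to the limit in \eqref{eq:rec} shows that $V^x=\min\{x,\sum_{i\le Z}(V_i-1)_+\}$, where the limits $V_i$ at the children of the root are independent copies of $V^x$. Let $Z_m$ be the size of generation $m$.

\medskip\noindent\emph{Part (i).}
On $[0,x]$ we have $(v-1)_+\le(1-1/x)v$. Hence $\E V^x\le R(1-1/x)\E V^x$, which gives $x_*\ge R/(R-1)$. If $x>x_*$, then $\PROB\{V^x>0\}>0$, and therefore $\PROB\{V^x>1\}>0$. The root may have arbitrarily many such children, so $\theta(x)>0$.

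Fix $0<\rho'<\rho$. Since $Z_m\to\infty$ on survival, there is $m\ge1$ with $\PROB\{\mathrm{Bin}(Z_m,\rho')\ge2\}\ge\rho'$. Consider the tree formed by every $m$-th generation. By induction on $i$, it contains a complete binary tree of height $i$ at its root with probability at least $\rho'$.

For $x\ge4m$, this event implies $V^x_{im}\ge x-m$, again by induction on $i$. Indeed, two vertices at depth $m$ with values at least $x-m$ contribute at least $2(x-2m)\ge x$ to their last common ancestor. So $\PROB\{V^x\ge x-m\}\ge\rho'$, and in particular $x_*<\infty$. Two children with such values give the root the value $x$, whence $\theta(x)\ge\PROB\{\mathrm{Poisson}(R\rho')\ge2\}$. Conversely, $V^x=x$ requires two children with infinitely many descendants, so $\theta(x)\le\theta_\infty$. Letting $\rho'\uparrow\rho$ gives the limit.

\medskip\noindent\emph{Part (ii).}
Let $\kappa_j=\PROB\{V^x_j>0\}$ and $m=\lceil x\rceil$. If at most one vertex at depth $m$ has $V^x_j>0$, then $V^x_{j+m}=0$ at the root. Thus $\kappa_{j+m}\le A\kappa_j^2$, where $A\ge1$ bounds $\E Z_m^2$ for all large $n$.

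For offspring mean $R$ we have $\kappa_j\to0$, because $V^x_j$ decreases to $0$ within a finite set. For fixed $j$, the number $\kappa_j$ is continuous in the mean. So there is a constant $j_0$ such that $A\kappa_{j_0}\le1/2$ for mean $\lambda$ and all large $n$. Then $A\kappa_{j_0+im}\le2^{-2^i}$, which is at most $\eta$ for some $i=O(\log\log n)$. The claim follows since $\kappa_j$ is nonincreasing.

\medskip\noindent\emph{Part (iii).}
Write $V=V^{x_0}$ and $\epsilon=x-x_0$. We first show that $\PROB\{V=1\}>0$. Let $1+m$ be the smallest atom of $V$ above $1$, and let $k=\lceil1/m\rceil$. With positive probability the root has exactly $k$ children, all of value $1+m$. Its value is then $km\in[1,1+m)$, and minimality forces $km=1$.

Now construct $V$ from the $V_i$, and let $S=\sum_{i\le Z}(V_i^+-1)_+$. If $V>0$, then some $V_i$ exceeds $1$, so $S\ge V+\epsilon$. Thus $S\ge V^+$ always. Let $\gamma>0$ be the probability that $Z=\lceil x/\epsilon\rceil$ and all $V_i$ equal $1$. On this event $V^+=0$ and $S\ge x$. Therefore $\PROB\{S\ge v\}\ge\PROB\{V^+\ge v\}+\gamma$ for every $v\in(0,x]$. \qed

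\end{document}
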